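# Random Mixup with Gaussian Differential Privacy and No Added Noise

Claude

*Autonomous unpublished manuscript*

#### Abstract

Private mixup publishes $T$ noisy averages, each formed from about $m$ of the $n$ records in a dataset. Li, Cao and Yao bounded the error of least squares on such a release. For $T\asymp n^\gamma$ with $1\le\gamma<2$, their bound is dominated by a term due to the privacy noise, of order $n^{-(2-\gamma)/4}$ at the best degree. We remove this term by changing how the averages are sampled. Each row is the common value of $k\ge3$ independent mixups conditioned to coincide. The release uses neither added noise nor clipping, yet it is asymptotically $\mu$-GDP on every dataset, with $\mu=km\sqrt T/n$. Least squares on it has error of order $n^{-1/2}$ for all $1\le\gamma<2$, and for $\gamma>1$ it has the limit law of non-private least squares. This holds for every degree between a polylogarithmic threshold and the privacy limit. The cost is a sampling time exponential in the dimension.

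## 1 Introduction

A data owner who wants others to learn from sensitive records can publish a differentially private version of them once. Every later analysis is then post-processing and needs no further privacy budget. The difficulty is to keep the published data accurate enough for standard learning methods.

Building on mixup (Zhang et al., 2017), Lee et al. (2019) proposed to publish noisy averages of $m$ random records, and observed that utility peaks at an intermediate $m$. Li, Cao and Yao (2022) studied this "sweet spot" under Gaussian Differential Privacy (GDP). Their main theorem bounds the least squares error of their mechanism, DPFMix, by a noise term plus a statistical term. The noise term is smallest at $m\asymp n/\sqrt T$, where it has order $T^{1/4}/\sqrt n$. The later version of their paper (Li, Cao and Yao, 2024) optimizes the constant and keeps this rate.

Two obstacles stand between this bound and non-private accuracy. First, the noise is proportional to the clipping radius, and no estimator can fully undo it (Proposition 3.4). Second, the noise cannot simply be omitted, because an exact average can reveal that an unusual record took part in it.

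We overcome both by raising the probability mass function of a mixup to a power $k\ge3$ and sampling from the result. We call this *collision mixup*.

For privacy, we show that this step alone gives GDP at the usual scaling $m\asymp n/\sqrt T$, without any assumption on the data. We also give a finite-sample $(\epsilon,\delta)$ guarantee.

For utility, we show that the released rows have nearly the cumulants of an ordinary noiseless mixup of degree $km$. In the regression model of Li, Cao and Yao, we obtain
$$
\|\tilde\beta-\beta^*\|_2=O_P\!\left(\frac{\sigma}{\sqrt{\lambda_{\min}}}\sqrt{\frac pn+\frac pT}\right),
$$
together with the exact limit law. The results are theoretical. For fixed $p$ and $k$ the sampler takes expected polynomial time, but it is not practical for high-dimensional features.

## 2 Collision Mixup with Gaussian Differential Privacy

This section presents the mechanism, its privacy guarantee and the cumulants of its output.

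Two datasets are neighbors if one is obtained from the other by adding a record. The degree $m\ge1$ and the rate $q=m/n$ are public parameters, held fixed across neighbors. We write $C$ for absolute constants and $C_r$ for constants depending only on $r$.

**Algorithm 1: Collision mixup**

> **Input:** records $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, degree $m$, output size $T$, integer $k\ge3$, resolution $\tau$.
>
> Round each record to the nearest point $z_i$ of the lattice $\mathbb L=\tau\mathbb Z^p\times\tau^2\mathbb Z$.
>
> **For** $t=1,\dots,T$, independently:
>
> 1. Draw $k$ independent copies $S_1,\dots,S_k$ of $S=\sum_iN_iz_i$, where the $N_i$ are independent Poisson$(q)$ variables.
> 2. Repeat step 1 until $S_1=\dots=S_k$.
> 3. Output $\tilde z_t=(\tilde x_t,\tilde y_t)=S_1/m$.

Only the rows are published. If $P$ is the mass function of $S$, an accepted sum has mass function
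$$
\pi(s)=\frac{P(s)^k}{\sum_{s'}P(s')^k}. \tag{1}
$$
The rounding makes collisions between different samples possible. It plays no part in privacy, and we take $\tau$ small enough for its statistical effect to vanish.

**Gaussian Differential Privacy:** A mechanism is $\mu$-GDP exactly when it is $(\epsilon,\delta_\mu(\epsilon))$-DP for all $\epsilon\ge0$, where
$$
\delta_\mu(\epsilon)=\Phi(-\epsilon/\mu+\mu/2)-e^\epsilon\Phi(-\epsilon/\mu-\mu/2)
$$
(Dong et al., 2022). A sequence of mechanisms is *asymptotically $\mu$-GDP* if it is $(\epsilon,\delta_\mu(\epsilon)+o(1))$-DP for every fixed $\epsilon\geq 0$. This is the type of guarantee to which DPFMix is calibrated.

**Theorem 2.1.** *Let $k\ge3$, $q\le1/10$ and $km\sqrt T/n\le\mu$. The following hold over all datasets, in every dimension and at every resolution.*

*(a) For every $\delta\in(0,1)$, Algorithm 1 is*
$$
\Big(\tfrac{25}{2}\mu^2+5\mu\sqrt{2\ln(1/\delta)},\ \ \delta+Te^{-k}\Big)\text{-DP}.
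$$

*(b) If $\mu$ is fixed and $T\to\infty$, Algorithm 1 is asymptotically $\mu$-GDP. Here $k$ may be constant or may vary with $T$.*

The proof is in Appendix B. Its main observation is that a new record mixes $P$ with translates of $P$, and translation preserves the $\ell_k$ norm. Under (1), the ratio of a translate to $P$ therefore has $k$th moment at most one, whatever the record is.

**Choice of $k$:** Taking $k=\lceil\ln(T/\delta)\rceil$ in (a) makes the second parameter at most $2\delta$. Our utility results allow this choice, including for $\delta$ smaller than every power of $1/n$.

The value $k=2$ would not suffice in (b). Suppose all records are zero and we add $z\ne0$. A nonzero row is impossible before the addition, and afterwards one appears with probability at least $1-(1+q^k)^{-T}$. For $k\le2$ and $q\sqrt T\to\nu>0$, this probability stays bounded away from zero.

**Cumulants of the release:** Conditioning on a rare collision could in principle distort the data badly. The next theorem limits the distortion. Identify $\mathbb L$ with $\mathbb Z^{p+1}$, let $M\ge1$ bound the absolute values of the integer coordinates of the records, and put
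$$
b=(p+2)\ln(4mM+1),\qquad L=k^3b^2. \tag{2}
$$

**Theorem 2.2.** *For any dataset of $n$ records and any linear forms $\ell_1,\dots,\ell_r$, the joint cumulant of a released row satisfies*
$$
\left|(km)^{r-1}\operatorname{cum}\big(\ell_1(\tilde z),\dots,\ell_r(\tilde z)\big)-\frac1n\sum_{i=1}^n\prod_{s=1}^r\ell_s(z_i)\right|
\le\frac{C_rL^r}{km}\prod_{s=1}^r\max_i|\ell_s(z_i)|.
$$

For an unconditioned Poisson mixup of degree $km$, the left side is zero. Theorem 2.2 needs no smoothness or non-lattice condition on the data. It is proved in Appendix C.

## 3 Least Squares and the Mixup Degree

We now study how the regression error depends on $m$.

### 3.1 Main Results

Consider the fixed-design model
$$
y=X\beta^*+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2I_n).
$$
Let $H=X^\top X/n$ have smallest eigenvalue $\lambda_{\min}>0$, and write
$$
\|\beta\|_H^2=\beta^\top H\beta,\qquad h_X=\max_i x_i^\top H^{-1}x_i.
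$$
We always have $h_X\ge p$. If $\|x_i\|_2\le C_x$, as in DPFMix, then $h_X\le C_x^2/\lambda_{\min}$.

Let $Q\ge n$ be a public upper bound on
$$
\max_i\|x_i\|_2,\quad\|\beta^*\|_2,\quad\sigma,\quad1/\sigma,\quad1/\lambda_{\min},
$$
and run Algorithm 1 with $\tau=Q^{-5}$. Privacy holds even if this bound is wrong. All parameters may vary with $n$.

Subtract from each released column its average, which is post-processing, and call the result $(\tilde X,\tilde y)$. The private and non-private least squares estimators are
$$
\tilde\beta=(\tilde X^\top\tilde X)^{-1}\tilde X^\top\tilde y,\qquad
\hat\beta=(X^\top X)^{-1}X^\top y.
$$

**Theorem 3.1.** *Suppose that, as $n\to\infty$,*
$$
\frac{km\sqrt T}{n}=O(1),\qquad \frac Tp\to\infty,\qquad
\frac{m}{k^{15}(p\ln Q)^{10}\,h_X\ln n}\to\infty. \tag{3}
$$
*Then*
$$
\|\tilde\beta-\hat\beta\|_H=O_P\!\left(\sigma\sqrt{p/T}\right)+o_P\!\left(\sigma\sqrt{p/n}\right). \tag{4}
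$$
*In particular,*
$$
\|\tilde\beta-\beta^*\|_2=O_P\!\left(\frac{\sigma}{\sqrt{\lambda_{\min}}}\sqrt{\frac pn+\frac pT}\right). \tag{5}
$$

For fixed dimension we can identify the constant as well.

**Corollary 3.2.** *Fix $p$, $\beta^*$, $\sigma>0$ and $\mu>0$. Suppose that the $x_i$ are bounded and $\lambda_{\min}$ is bounded away from zero. Let $Q=n$, $3\le k\le\ln^2n$ and $T\asymp n^\gamma$ with $0<\gamma<2$. For every choice of degree with*
$$
k^{15}\ln^{11}n\ \ll\ m\ \le\ \frac{\mu n}{k\sqrt T}, \tag{6}
$$
*the release is asymptotically $\mu$-GDP and*
$$
\frac{H^{1/2}(\tilde\beta-\beta^*)}{\sigma\sqrt{1/n+1/T}}\ \Longrightarrow\ \mathcal N(0,I_p).
$$

There is also a finite-sample bound that assumes no model. For a dataset in $\mathbb L$ with $H\succ0$, put
$$
e_i=y_i-x_i^\top\hat\beta,\qquad
\hat\sigma^2=\frac1n\sum_ie_i^2,\qquad
h=\max_i\big(x_i^\top H^{-1}x_i+e_i^2/\hat\sigma^2\big),
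$$
with the convention $0/0=0$.

**Theorem 3.3.** *Let $\eta\in(0,1)$, $m\ge CL^2h$ and $T\ge Cp/\eta$. With probability at least $1-\eta$,*
$$
\|\tilde\beta-\hat\beta\|_H\le C\hat\sigma\left(\frac{L^2h}{m}+\sqrt{\frac{p}{T\eta}}\right).
$$

In particular, an exact linear relation in the data is recovered exactly. These three results are proved in Appendix D.

### 3.2 Discussion

All degrees in (6) give the same limit law, so the sweet spot becomes a wide interval. Its upper end is the familiar order $n/\sqrt T$. When $T/n\to\infty$, the limit law is that of $\hat\beta$, which is minimax in the Gaussian linear model even without privacy.

The degree controls the privacy cost. With polylogarithmic $k$ and $m$, one can release $n^2/\operatorname{polylog}(n)$ rows at a fixed budget and retain this efficiency.

A row needs at most $e^{kb}$ rounds in expectation, by Lemma C.1(iii). In Corollary 3.2 this is polynomial in $n$ for constant $k$, and quasi-polynomial otherwise. The bound is exponential in $p$. We have not optimized the exponents in (3).

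### 3.3 Comparison with Theorem 3.1 in Li, Cao and Yao (2022)

Their theorem assumes $n/T\to\alpha<1$ and $mT/n^2\to0$. Up to factors depending on $\alpha$, its bound is
$$
\frac{C_X\|\beta^*\|_2+C_Y}{\sqrt{\lambda_{\min}\,\frac{m(n-m)}n\ln\!\big(1+\frac{\mu^2n^2}{m^2T}\big)}}
+\sigma\sqrt{\frac{\lambda_{\max}}{\lambda_{\min}}}\sqrt{\frac pn}\,\ln n,
$$
where $C_X$ and $C_Y$ are multiples of the clipping radii. In the setting of Corollary 3.2, the guarantees compare as follows.

| | DPFMix | Collision mixup |
|---|---|---|
| Error bound for $1\le\gamma<2$ | $n^{-(2-\gamma)/4}$ | $n^{-1/2}$, with the exact limit law |
| Degrees attaining it | $m\asymp n/\sqrt T$ | all of (6) |
| Covers $T\le n$ | no | yes |
| Range of the labels | multiplies the error | enters only through $\ln Q$ in (3) |

The improvement comes from a change of mechanism. No analysis of DPFMix could give (5) in the same generality, even with a different estimator.

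**Proposition 3.4.** *Consider DPFMix with any $T$ and $1\le m\le n$, and with its prescribed label noise variance $C_Y^2/[m^2\ln(1+\mu^2n^2/(m^2T))]$. Let $\|\beta_0-\beta_1\|_H=C_Y/(2\mu n)$. For every estimator $\check\beta$ computed from the release, there is $\beta^*\in\{\beta_0,\beta_1\}$ with*
$$
\Pr\left(\|\check\beta-\beta^*\|_H\ge\frac{C_Y}{4\mu n}\right)\ge0.3.
$$

The proof is in Appendix E. For example, take $T=n$ and $\sigma=1/n$, with the other parameters fixed. Theorem 3.1 gives error $O_P(n^{-3/2})$, whereas every estimator based on DPFMix has worst-case error of order at least $n^{-1}$.

## 4 Conclusion

Conditioning random mixups to collide makes them differentially private without added noise. It removes the leading term of the error bound of Li, Cao and Yao, and makes ordinary least squares asymptotically efficient when the release has many more rows than the dataset. Whether a sampler with these guarantees can run in time polynomial in the dimension remains open.

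## References

- Blocki, J., Blum, A., Datta, A., and Sheffet, O. The Johnson–Lindenstrauss transform itself preserves differential privacy. *FOCS*, 2012.
- Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.
- Brown, G., Hayase, J., Hopkins, S., Kong, W., Liu, X., Oh, S., Perdomo, J. C., and Smith, A. Insufficient statistics perturbation: Stable estimators for private least squares. *COLT*, 2024.
- Bu, Z., Dong, J., Long, Q., and Su, W. J. Deep learning with Gaussian differential privacy. *Harvard Data Science Review*, 2020.
- Dong, J., Roth, A., and Su, W. J. Gaussian differential privacy. *JRSS B*, 2022.
- Gehrke, J., Hay, M., Lui, E., and Pass, R. Crowd-blending privacy. *CRYPTO*, 2012.
- Kairouz, P., Oh, S., and Viswanath, P. The composition theorem for differential privacy. *ICML*, 2015.
- Lee, K., Kim, H., Lee, K., Suh, C., and Ramchandran, K. Synthesizing differentially private datasets using random mixing. *ISIT*, 2019.
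- Lev, O., Srinivasan, V., Shenfeld, M., Ligett, K., Sekhari, A., and Wilson, A. C. The Gaussian mixing mechanism. arXiv:2505.24603, 2025.
- Lev, O., Shenfeld, M., Srinivasan, V., Ligett, K., and Wilson, A. C. The fast mixing mechanism for differential privacy. arXiv:2605.30600, 2026.
- Li, D., Cao, Y., and Yao, Y. Optimizing random mixup with Gaussian differential privacy. arXiv:2202.06467v1, 2022.
- Li, D., Cao, Y., and Yao, Y. NeuroMixGDP: A neural collapse-inspired random mixup for private data release. *CPAL*, 2024.
- Li, N., Qardaji, W., and Su, D. On sampling, anonymization, and differential privacy. *ASIACCS*, 2012.
- McSherry, F. and Talwar, K. Mechanism design via differential privacy. *FOCS*, 2007.
- Michelen, M. and Sahasrabudhe, J. Central limit theorems and the geometry of polynomials. arXiv:1908.09020, 2019.
- Oliveira, R. I. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903, 2013.
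- Sheffet, O. Differentially private ordinary least squares. *ICML*, 2017.
- Wang, Y.-X., Fienberg, S., and Smola, A. Privacy for free: Posterior sampling and stochastic gradient Monte Carlo. *ICML*, 2015.
- Zhang, H., Cisse, M., Dauphin, Y. N., and Lopez-Paz, D. Mixup: Beyond empirical risk minimization. arXiv:1710.09412, 2017.

## A Related Works

### A.1 Private Sketches and Regression

Blocki et al. (2012) showed that Gaussian linear combinations of records can supply their own privacy. Sheffet (2017) applied this to least squares, and Lev et al. (2025, 2026) gave sharper and faster versions. These are the closest earlier mechanisms outside mixup.

They can dispense with additive noise when the smallest eigenvalue of $[X,y]^\top[X,y]$ is large compared with $\sqrt T/\mu$ times the squared clipping radius. This eigenvalue is at most $n\hat\sigma^2$, so a very accurate linear fit forces them to add noise. Algorithm 1 uses sparse nonnegative weights, and its privacy needs no eigenvalue condition.

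Brown et al. (2024) give a polynomial-time private least squares estimator whose error is free of the condition number. Its dependence on $p$ is much better than that in (3). It outputs an estimate, whereas our results concern the release of mixed records.

### A.2 Privacy from Sampling

Li, Qardaji and Su (2012) and Gehrke et al. (2012) showed that subsampling followed by suppression of rare values can give privacy without additive noise. Algorithm 1 shares the idea of suppressing rare outcomes, but it does not need any two records to agree.

Formula (1) has the form of an exponential mechanism (McSherry and Talwar, 2007) with score $\ln P$. This score has unbounded sensitivity, so the usual analysis does not apply. Wang et al. (2015) obtain privacy by flattening a posterior distribution, whereas (1) sharpens a distribution.

### A.3 Tools

The limit argument in Appendix B follows the privacy central limit theorems of Dong et al. (2022) and Bu et al. (2020). Bounding cumulants through the complex behavior of a generating function is an established method; see Michelen and Sahasrabudhe (2019). The harmonic measure step in Appendix C is the classical two-constants theorem.

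## B Privacy Analysis: Proof of Theorem 2.1

### B.1 A Single Row

Let $P$ and $P'$ be the mass functions of $S$ before and after adding a record $z$. With $t=e^q-1$,
$$
P'=e^{-q}(P+t\bar P),\qquad
\bar P=\frac1t\sum_{j\ge1}\frac{q^j}{j!}P(\cdot-jz).
$$
Since $\bar P$ is a convex combination of translates of $P$, we have $\|\bar P\|_k\le\|P\|_k$. Put $f=P/\|P\|_k$ and $g=\bar P/\|P\|_k$. The two laws of an accepted sum are
$$
\pi=f^k,\qquad \pi'=(f+tg)^k/c,
$$
where $1\le c\le(1+t)^k=e^{kq}$ by Minkowski's inequality. Hence $\pi\le e^{kq}\pi'$ everywhere.

For $a>0$, let $G_a=\{g\le af\}$. On $G_a$ we have $\pi'\le(1+ta)^k\pi$. Outside $G_a$ we have $f<g/a$. Since $\sum g^k\le1$,
$$
\max\{\pi(G_a^c),\pi'(G_a^c)\}\le(1/a+t)^k. \tag{7}
$$

### B.2 Composition

Take $a=4$. For $q\le1/10$, we have $4t\le5q$ and $1/4+t\le1/e$. Thus each row is $(5kq,e^{-k})$-DP.

By Kairouz et al. (2015), a $T$-fold composition of $(\epsilon_0,\delta_0)$-DP mechanisms is
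$$
\big(T\epsilon_0^2/2+\epsilon_0\sqrt{2T\ln(1/\delta)},\ \delta+T\delta_0\big)\text{-DP}.
$$
Part (a) follows from $kq\sqrt T\le\mu$.

### B.3 The Gaussian Limit

Consider any sequence of neighboring pairs, and take $a=T^{3/8}$. For large $T$, the right side of (7) is at most $(2T^{-3/8})^3=o(1/T)$. Conditioning every row on $G_a$ therefore changes both laws of the release by $o(1)$ in total variation.

Let $\mathbb E_0$ denote expectation under $\pi(\cdot\mid G_a)$. The likelihood ratio of the conditioned row laws is
$$
1+\Delta=\frac{W}{\mathbb E_0W},\qquad W=(1+tg/f)^k.
$$
Since $kta\to0$, uniformly on the support we have
$$
0\le W-1\le(1+o(1))\,kq\,g/f=o(1).
$$
Also $\mathbb E_0(g/f)^2\le[\mathbb E_0(g/f)^k]^{2/k}\le1+o(1)$. Consequently,
$$
\mathbb E_0\Delta=0,\qquad \|\Delta\|_\infty\to0,\qquad T\,\mathbb E_0\Delta^2\le\mu^2+o(1).
$$

Pass to a subsequence on which $T\mathbb E_0\Delta^2\to\mu_0^2\le\mu^2$. For independent copies $\Delta_1,\dots,\Delta_T$, Lindeberg's theorem gives $\sum\Delta_s\Rightarrow\mathcal N(0,\mu_0^2)$. The variance of $\sum\Delta_s^2$ is at most $\|\Delta\|_\infty^2T\mathbb E_0\Delta^2\to0$. The log likelihood ratio thus satisfies
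$$
J=\sum_s\ln(1+\Delta_s)\ \Longrightarrow\ \mathcal N(-\mu_0^2/2,\mu_0^2).
$$

At level $\epsilon$, the smallest admissible values of $\delta$ in the two directions are $\mathbb E_0(1-e^{\epsilon+J})_+$ and $1-\mathbb E_0\min(e^J,e^\epsilon)$. Both involve bounded continuous functions of $J$, so both converge to $\delta_{\mu_0}(\epsilon)\le\delta_\mu(\epsilon)$. The limit is zero if $\mu_0=0$. The sequence of pairs was arbitrary, which proves (b). $\square$

## C Cumulant Analysis: Proof of Theorem 2.2

Allow record $i$ to have its own Poisson rate $v_i\ge0$, and let $P_v$ be the resulting mass function of $S$. Define
$$
Z(v)=\sum_sP_v(s)^k=\Pr(S_1=\dots=S_k),\qquad \Psi=\ln Z.
$$
Write $\partial_i=\partial/\partial v_i$, and for $a\in\mathbb R^n$ put $D_a=\sum_ia_iv_i\partial_i$. We first bound derivatives of $\Psi$, and then show that they are the errors in Theorem 2.2.

### C.1 The Collision Probability

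**Lemma C.1.** *The function $Z$ extends to an entire function on $\mathbb C^n$. Let $v\in[0,q]^n$ and $F=(2k)^{-j}\partial_i^jZ$, where $j\in\{0,1,2\}$. Then:*

*(i) $|F(v')|\le Z(v)$ for all real $v'\ge v$, coordinatewise.*

*(ii) $|F(v')|\le1$ for all complex $v'$ with $|v'_l-v_l|\le v_l/k$ for every $l$.*

*(iii) $Z(v)\ge e^{-kb}$.*

*Proof.* Work in integer coordinates. Let $\omega_1,\dots,\omega_{k-1}$ be independent and uniform on $[0,2\pi]^{p+1}$, and let $\omega_k=-\sum_{c<k}\omega_c$. Fourier inversion gives
$$
Z(v)=\mathbb E_\omega\exp\Big(-\sum_lv_l\Lambda_l\Big),\qquad
\Lambda_l=\sum_{c=1}^k\big(1-e^{\mathrm i\langle\omega_c,z_l\rangle}\big). \tag{8}
$$
As $|\Lambda_l|\le2k$, this formula defines an entire function.

(i) Differentiate (8) and expand $(-\Lambda_i)^j$. This writes $\partial_i^jZ(v')$ as a signed sum of $(2k)^j$ terms of the form $\sum_s\prod_{c=1}^kP_{v'}(s-n_cz_i)$. Each is at most $Z(v')$ by Hölder's inequality. Moreover, $P_{v'}=P_v*P_{v'-v}$, so Young's inequality gives $Z(v')\le Z(v)$.

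(ii) The numbers $u_c=e^{\mathrm i\langle\omega_c,z_l\rangle}$ have modulus one and product one. Telescoping gives $\sum_c(1-u_c)\prod_{c'<c}u_{c'}=0$. Subtracting this identity from the definition of $\Lambda_l$ yields
$$
|\Lambda_l|\le\sum_{c'<c}|1-u_c|\,|1-u_{c'}|
\le\frac{k-1}{2}\sum_c|1-u_c|^2=(k-1)\operatorname{Re}\Lambda_l.
$$
Therefore $\operatorname{Re}(v'_l\Lambda_l)\ge v_l\operatorname{Re}\Lambda_l-v_l|\Lambda_l|/k\ge0$. At $v'$, the exponential in (8) has modulus at most one. Together with $|\Lambda_i|\le2k$, this proves (ii).

(iii) With probability at least $1/2$, we have $\sum_iN_i\le2m$. On this event $S$ takes at most $(4mM+1)^{p+1}$ values. One of them has probability at least $e^{-b}$. $\square$

### C.2 Derivative Bounds

**Lemma C.2.** *Let $v\in[0,q]^n$, $r\ge0$ and $j\in\{0,1,2\}$, with $r+j\ge1$. For all $a^1,\dots,a^r\in\mathbb R^n$,*
$$
|D_{a^1}\cdots D_{a^r}\partial_i^j\Psi(v)|\le C_rk^jL^r\prod_{s=1}^r\|a^s\|_\infty.
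$$

*Proof.* Let $F$ be as in Lemma C.1, and first take $a\in[0,1]^n$. Define the entire function
$$
\phi(t)=F\big((v_l(1+ta_l/k))_{l\le n}\big).
$$
It satisfies $|\phi|\le1$ on the closed unit disc and $|\phi|\le Z(v)$ on $[0,1]$.

On the upper half of the unit disc, consider the harmonic function
$$
\chi(w)=\frac2\pi\arg\frac{1+w}{1-w}.
$$
It equals $0$ on the diameter and $1$ on the arc, and $\chi(w)\le\frac4\pi\arctan|w|\le2|w|$. The function $\ln|\phi(w^2)|-(1-\chi(w))\ln Z(v)$ is subharmonic and bounded above. Its boundary values are nonpositive, except possibly at $\pm1$. The maximum principle gives
$$
|\phi(w^2)|\le Z(v)^{1-\chi(w)}.
$$
By Lemma C.1(iii), it follows that $|\phi(t)|\le eZ(v)$ whenever $|t|\le(2kb)^{-2}$.

Introduce the symmetric multilinear forms
$$
F_r[a^1,\dots,a^r]=\sum_{i_1,\dots,i_r}\Big(\prod_{s=1}^r a^s_{i_s}v_{i_s}\Big)\partial_{i_1}\cdots\partial_{i_r}F(v).
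$$
Since $F_r[a,\dots,a]=k^r\phi^{(r)}(0)$, Cauchy's estimate gives
$$
|F_r[a,\dots,a]|\le e\,r!\,(4L)^rZ(v)\qquad(a\in[0,1]^n).
$$
The polarization identity
$$
r!\,F_r[a^1,\dots,a^r]=\sum_{I\subseteq\{1,\dots,r\}}(-1)^{r-|I|}F_r\Big[\sum_{s\in I}a^s,\dots,\sum_{s\in I}a^s\Big]
$$
extends this bound, with a larger $C_r$, to distinct nonnegative arguments. Splitting each argument into positive and negative parts then gives
$$
|F_r[a^1,\dots,a^r]|\le C_rL^rZ(v)\prod_s\|a^s\|_\infty \tag{9}
$$
for all real arguments.

By the product rule, $D_{a^1}\cdots D_{a^r}F(v)$ is a sum over partitions of $\{1,\dots,r\}$. A partition with $r'$ blocks contributes $F_{r'}$, evaluated at the coordinatewise products of the vectors in each block. This derivative therefore also satisfies (9).

Finally, $D_{a^1}\cdots D_{a^r}\partial_i^j\ln Z$ is a linear combination, with coefficients depending only on $r$ and $j$, of products of ratios
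$$
\Big(\prod_{s\in I}D_{a^s}\Big)\partial_i^{j'}Z\Big/Z.
$$
In each product the sets $I$ are disjoint with union $\{1,\dots,r\}$, and the orders $j'$ sum to $j$. Bounding each ratio as above proves the lemma. $\square$

### C.3 The Cumulant Formula

Let $v_i(\theta)=qe^{\langle\theta,z_i\rangle}$. Exponential tilting of the Poisson variables gives
$$
P_{v(0)}(s)\,e^{\langle\theta,s\rangle}=\exp\Big(\sum_i(v_i(\theta)-q)\Big)P_{v(\theta)}(s).
$$
Raise this identity to the power $k$ and sum over $s$. For a released row, we obtain
$$
\ln\mathbb E\,e^{km\langle\theta,\tilde z\rangle}
=kq\sum_i\big(e^{\langle\theta,z_i\rangle}-1\big)+\Psi(v(\theta))-\Psi(v(0)).
$$
Put $a^s_i=\ell_s(z_i)$ and differentiate at $\theta=0$:
$$
(km)^{r-1}\operatorname{cum}\big(\ell_1(\tilde z),\dots,\ell_r(\tilde z)\big)
=\frac1n\sum_i\prod_sa_i^s+\frac{D_{a^1}\cdots D_{a^r}\Psi(q\mathbf 1)}{km}. \tag{10}
$$
Lemma C.2 completes the proof of Theorem 2.2. $\square$

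## D Proof of Theorem 3.1

We first prove Theorem 3.3, and then use the randomness of the regression errors to reduce its first term. Derivatives of $\Psi$ are evaluated at $q\mathbf 1$ unless stated otherwise.

### D.1 A Fixed Dataset: Proof of Theorem 3.3

We use Theorem 3.1 of Oliveira (2013). Let $U_1,\dots,U_T\in\mathbb R^p$ be i.i.d. with $A=\mathbb EUU^\top$. Suppose that $(\mathbb E\langle\theta,U\rangle^4)^{1/2}\le\kappa\,\theta^\top A\theta$ for all $\theta$ and some $\kappa>1$. Then, with probability at least $1-\eta$,
$$
\frac1T\sum_tU_tU_t^\top\succeq\Big(1-C\kappa\sqrt{\frac{p+2\ln(2/\eta)}T}\Big)A. \tag{11}
$$

Suppose $\hat\sigma>0$. Put $u_i=H^{-1/2}x_i$ and $w_i=(u_i,e_i/\hat\sigma)$. The vectors $w_i$ are images of the records under one linear map, and
$$
\frac1n\sum_iw_iw_i^\top=I_{p+1},\qquad \|w_i\|_2^2\le h.
$$
Let $(U,V)$ be the image of $\sqrt{km}\,(\tilde z-\mathbb E\tilde z)$ under the same map. Set $\rho=L^2h/m$, which by assumption is below a small constant. Theorem 2.2 gives
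$$
\|\operatorname{Cov}((U,V))-I_{p+1}\|\le C\rho,\qquad
|\operatorname{cum}_r|\le(h/m)^{r/2-1}+C_r\rho^{r/2}\le C_r\sqrt\rho\quad(r\ge3). \tag{12}
$$
Here $\operatorname{cum}_r$ is any joint cumulant of $r$ projections of $(U,V)$ on unit vectors.

All such projections therefore have bounded fourth moments, and $\mathbb E\|U\|_2^2V^2\le Cp$. With $A=\mathbb EUU^\top$ and $g=\mathbb EUV$, we also have $\|A-I\|+\|g\|_2\le C\rho$.

Let $\hat A=T^{-1}\sum_tU_tU_t^\top-\bar U\bar U^\top$ and $\hat g=T^{-1}\sum_tU_tV_t-\bar U\bar V$, where bars denote averages over the release. The normal equations give
$$
H^{1/2}(\tilde\beta-\hat\beta)=\hat\sigma\hat A^{-1}\hat g. \tag{13}
$$
By (11) and Markov's inequality, the following hold together with probability at least $1-\eta$:
$$
\frac1T\sum_tU_tU_t^\top\succeq\frac34I,\qquad
\|\bar U\|_2\le\frac12,\qquad
|\bar V|\le\frac{C}{\sqrt{T\eta}},\qquad
\Big\|\frac1T\sum_tU_tV_t-g\Big\|_2\le C\sqrt{\frac p{T\eta}}.
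$$
On this event $\hat A\succeq I/2$, so
$$
\|\tilde\beta-\hat\beta\|_H\le2\hat\sigma\|g\|_2+C\hat\sigma\sqrt{\frac p{T\eta}}. \tag{14}
$$
This proves the theorem when $\hat\sigma>0$.

If $\hat\sigma=0$, every row satisfies $\tilde y_t=\tilde x_t^\top\hat\beta$. The same argument applied to $U$ alone shows that $\hat A$ is invertible with probability at least $1-\eta$, and then $\tilde\beta=\hat\beta$. $\square$

### D.2 Cancellation under Symmetric Errors

**Lemma D.1.** *Let $z_i=(x_i,x_i^\top\beta+\xi_i)$, where the $\xi_i$ are independent and symmetric, with $|\xi_i|\le B$. Suppose that the records always lie in $\mathbb L$, with integer coordinates bounded by $M$. For every fixed $a\in\mathbb R^n$,*
$$
\mathbb E\,(D_aD_\xi\Psi)^2\le C\|a\|_\infty^2B^2\big(kqL^5+nk^4q^4L^4\big).
$$

*Proof.* An invertible linear map of the records does not change the collision probability. The map $(x,y)\mapsto(x,2x^\top\beta-y)$ therefore shows that $\Psi$ is unchanged when $\xi$ is replaced by $-\xi$. Hence $R=D_aD_\xi\Psi$ is odd in $\xi$, and $\mathbb ER=0$.

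Let $\phi_i(t)$ be the value of $D_aD_\xi\Psi$ when $v_i=t$ and all other rates equal $q$. Then $\phi_i(q)=R$, while $\phi_i(0)$ does not depend on $\xi_i$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) bounds $\operatorname{Var}R$ by $\sum_i\mathbb E(R-R_i)^2$ whenever each $R_i$ is a function of the variables other than $\xi_i$. Thus
$$
\mathbb ER^2\le\sum_i\mathbb E\big(\phi_i(q)-\phi_i(0)\big)^2. \tag{15}
$$

Fix $\xi$ and put $K=\|a\|_\infty B$. The identity $\partial_iD_a=(D_a+a_i)\partial_i$ gives
$$
\phi_i^{(j)}=(D_a+ja_i)(D_\xi+j\xi_i)\partial_i^j\Psi.
$$
By Lemma C.2, $|\phi_i^{(j)}|\le Ck^jL^2K$ on $[0,q]$ for $j=1,2$.

We also have a bound on the sum of the first derivatives. Apply Lemma C.2 with the constant vector $c$ given by $c_i=\operatorname{sign}\phi_i'(q)$:
$$
\sum_iq|\phi_i'(q)|=D_cD_aD_\xi\Psi\le CL^3K.
$$
Taylor's formula at $q$ now yields
$$
\sum_i\big(\phi_i(q)-\phi_i(0)\big)^2
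\le2\Big(\max_iq|\phi_i'(q)|\Big)\sum_iq|\phi_i'(q)|+Cnq^4k^4L^4K^2
\le CK^2\big(kqL^5+nk^4q^4L^4\big).
$$
Substitute this in (15). $\square$

### D.3 Rounding

Under (3), we have $p\le h_X=o(m)$ and $m=o(n)$. Let $(X^\circ,y^\circ)$ be the rounded data, with corresponding quantities $H^\circ$, $h_X^\circ$ and $\hat\beta^\circ$. Since
$$
\|H^{-1/2}(x_i^\circ-x_i)\|_2\le\sqrt{pQ}\,\tau\le Q^{-4},
$$
we have $(1-o(1))H\preceq H^\circ\preceq(1+o(1))H$ and, for large $n$, $h_X^\circ\le2h_X$.

Let $e=y-X\hat\beta$, so that $X^\top e=0$. Decompose
$$
y^\circ-X^\circ\hat\beta=e+(y^\circ-y)-(X^\circ-X)\hat\beta.
$$
Using $X^{\circ\top}e=(X^\circ-X)^\top e$ in the normal equations gives
$$
\|\hat\beta^\circ-\hat\beta\|_{H^\circ}
\le2Q^{-4}\frac{\|e\|_2}{\sqrt n}+\tau^2+\sqrt p\,\tau\|\hat\beta\|_2=O_P(Q^{-3}).
$$
Here we used $\|e\|_2/\sqrt n=O_P(Q)$ and $\|\hat\beta\|_2=O_P(Q^{3/2})$. As $\sigma\sqrt{p/n}\ge Q^{-3/2}$, it suffices to prove (4) for the rounded data.

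Round $\beta^*$ to $\beta^\circ\in\tau\mathbb Z^p$. Then $x_i^{\circ\top}\beta^\circ\in\tau^2\mathbb Z$, and consequently
$$
y_i^\circ=x_i^{\circ\top}\beta^\circ+[\xi_i+d_i],\qquad
d_i=x_i^\top\beta^*-x_i^{\circ\top}\beta^\circ,
$$
where $[\cdot]$ denotes rounding to $\tau^2\mathbb Z$. We have $|d_i|\le2\sqrt p\,\tau Q$. The laws of $\xi+d$ and $\xi$ are therefore within $\|d\|_2/(2\sigma)\le Q^{-2}$ in total variation. Also, $\Pr(\max_i|\xi_i|>2\sigma\sqrt{\ln n})\le2/n$.

Up to $o(1)$ in total variation, the rounded data thus follow the model of Lemma D.1. Their errors are rounded truncated Gaussians, i.i.d. and symmetric, with variance $(1+o(1))\sigma^2$. We may take
$$
B=3\sigma\sqrt{\ln n},\qquad M=Q^{13},\qquad L\le Ck^3(p\ln Q)^2.
$$
Statements in probability are unaffected by this replacement.

### D.4 Completing the Proof

Work in the model just obtained, and drop the superscripts. Write $\beta$ for its coefficient and $\xi$ for its errors. Condition (3) gives
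$$
L^5h_X\ln n=o(m). \tag{16}
$$

Put $\zeta=H^{1/2}(\hat\beta-\beta)$. Then $\|\zeta\|_2=O_P(\sigma\sqrt{p/n})$ and $e_i=\xi_i-u_i^\top\zeta$. It follows that
$$
\hat\sigma^2=\|\xi\|_2^2/n-\|\zeta\|_2^2=(1+o_P(1))\sigma^2,\qquad h=O_P(h_X+\ln n).
$$
By (16), $\rho=o_P(1)$. Hence (14) applies with probability tending to one over the data, and it remains to bound $\hat\sigma g$.

For $l\le p$, let $a^l=(u_{1l},\dots,u_{nl})$ and $R_l=D_{a^l}D_\xi\Psi$. Since $\sum_iu_ie_i=0$ and $n^{-1}\sum_iu_iu_i^\top=I$, formula (10) gives
$$
\hat\sigma g_l=\frac{D_{a^l}D_e\Psi}{km},\qquad
(A-I)_{ll'}=\frac{D_{a^l}D_{a^{l'}}\Psi}{km}.
$$
Because $e=\xi-\sum_l\zeta_la^l$, we obtain
$$
\hat\sigma g=\frac R{km}-(A-I)\zeta.
$$
The last term has norm at most $C\rho\|\zeta\|_2=o_P(\sigma\sqrt{p/n})$. For the first, Lemma D.1 and $\|a^l\|_\infty^2\le h_X$ give
$$
\mathbb E\Big\|\frac R{km}\Big\|_2^2
\le C\,\frac{\sigma^2p\,h_X\ln n}{n}\Big(\frac{L^5}{m}+k^2q^2L^4\Big)
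=o\Big(\frac{\sigma^2p}n+\frac{\sigma^2p}T\Big).
$$
The last step uses (16), $m\le n$ and $k^2q^2=O(1/T)$. Therefore
$$
\hat\sigma\|g\|_2=o_P\big(\sigma\sqrt{p/n+p/T}\big). \tag{17}
$$
Together, (14) and (17) prove (4). For the original data, $H^{1/2}(\hat\beta-\beta^*)\sim\mathcal N(0,\sigma^2I_p/n)$, so (5) follows. $\square$

### D.5 Proof of Corollary 3.2

The assumptions imply (3), and Theorem 2.1 gives privacy.

Condition on the data. Along any sequence of datasets with $\rho\to0$, (12) shows that all moments of $(U,V)$ converge to those of $\mathcal N(0,I_{p+1})$. Hence $\hat A\to I$ in probability, and Lyapunov's theorem gives $\sqrt T(\hat g-g)\Rightarrow\mathcal N(0,I_p)$. Since $\rho=o_P(1)$, this conditional convergence holds in probability over the data.

Combine it with (13), (17) and Appendix D.3, noting that $H^{1/2}(H^\circ)^{-1/2}\to I$. We obtain
$$
H^{1/2}(\tilde\beta-\beta^*)=\frac\sigma{\sqrt n}G_1+\frac\sigma{\sqrt T}G_2+o_P\big(\sqrt{1/n+1/T}\big).
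$$
Here $G_1$ is standard normal and determined by the data, and the conditional law of $G_2$ given the data converges to the standard normal law. The two vectors are therefore asymptotically independent, which proves the claim. $\square$

## E Proof of Proposition 3.4

DPFMix multiplies the clipped labels by a $T\times n$ matrix $\mathsf M$, whose independent entries equal $1/m$ with probability $m/n$ and zero otherwise. It then adds Gaussian noise. Since $\ln(1+u)\le u$, the noise variance is at least $C_Y^2T/(\mu^2n^2)$.

Couple the experiments for $\beta_0$ and $\beta_1$ by using the same regression errors, mixing matrix and feature noise. Let $w$ be the difference of the clipped label vectors. Clipping is 1-Lipschitz, so $\|w\|_2^2/n\le\|\beta_0-\beta_1\|_H^2$. Moreover,
$$
\mathbb E_{\mathsf M}\|\mathsf Mw\|_2^2
=T\Big[\Big(\frac1n\sum_iw_i\Big)^2+\frac{1-m/n}{mn}\|w\|_2^2\Big]\le\frac{2T}{n}\|w\|_2^2.
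$$
By the Gaussian formula and convexity, the Kullback–Leibler divergence between the two releases is at most
$$
\frac{\mu^2n^2}{C_Y^2}\|\beta_0-\beta_1\|_H^2=\frac14.
$$
Pinsker's inequality bounds their total variation distance by $1/\sqrt8$. The open balls of radius $C_Y/(4\mu n)$ around $\beta_0$ and $\beta_1$ are disjoint. Under one of the two parameters, the estimator therefore misses the corresponding ball with probability at least $(1-1/\sqrt8)/2>0.3$. $\square$
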